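# Which minima of the Franz–Parisi potential are states?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the stationary points of the Franz–Parisi potential at positive overlap, for every non-quadratic spherical mixed $p$-spin model in zero field, at equal temperatures $T=T'\ge T_S$. A stationary point is replica symmetric if and only if the potential is nowhere lower at larger overlap. A minimum strictly below everything to its right corresponds to a decomposition of the Gibbs measure into states, and its height gives their number. A minimum with a lower point to its right is made of configurations that are out of equilibrium. The secondary minimum of the replica symmetric calculation never occurs. The pure $p$-spin model has at most one minimum at positive overlap, for all $T$ and all $T'\ge T_S$. In contrast, within the one-step class studied by Franz and Parisi, we construct mixtures whose potential has arbitrarily many minima, of which only one describes equilibrium states.

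## 1. Introduction

Take an equilibrium configuration of a spin glass at temperature $T'$, and hold a second copy, at temperature $T$, at overlap $u$ with it. The free energy cost $V(u)$ is the potential of Franz and Parisi [FP]. They proposed that its local minima are the metastable states of the system, and the potential has been read in this way ever since.

Their calculation already contained a difficulty. Between the static and dynamical temperatures $T_S$ and $T_D$, the replica symmetric potential of the $p$-spin model can have two minima at positive overlap. The height of the *primary* one is $T$ times the complexity. At the *secondary* one, the constrained copies are closer to each other than to the reference, and this minimum was left without an interpretation. They also expected the shape of the potential to be essentially the same in all one-step models.

Barrat, Franz and Parisi [BFP] later found, within the replica method, that breaking replica symmetry removes the secondary minimum in the examples they studied. On the rigorous side, free energy wells were used to study metastability and shattering in [BJ, EMS, AES]; see [K] for a recent non-shattering result. The closest works are those of El Alaoui, Montanari and Sellke [EMS], who compute the potential by planting and derive shattering for large $p$ from its non-monotonicity, and of Dembo and Subag [DS], who prove variational formulas for mixed models. To our knowledge, no earlier work determines which minima the true potential has, or which of them are states.

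We answer these questions for spherical models in zero field, with $T'\ge T_S$ and $u\in(0,1)$.

* For $T=T'$ and every non-quadratic mixture, a stationary point $u$ is replica symmetric exactly when $V(t)\ge V(u)$ for all $t>u$ (Theorem 1). In particular, the top of a barrier is never replica symmetric. The secondary minimum of [FP] does not occur.
* The pure model has at most one minimum, whatever $T$ is (Theorem 2).
* Models in the one-step class of [FP] can have arbitrarily many minima at $T=T'$ (Theorem 3).
* For $T=T'$, and apart from exact ties, a minimum describes a decomposition of the Gibbs measure into states if and only if it lies below everything to its right (Theorem 4).

So the correspondence between minima and equilibrium states needs a selection rule, and the rule can be read off the graph of $V$.

Section 2 collects the known results that we use. Section 3 introduces the potential and its stationarity equations. Section 4 classifies the stationary points, and Section 5 relates them to states. We close with what remains open.

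## 2. The Model

Write $(x,y)=N^{-1}\sum_i x_iy_i$ and $|x|^2=(x,x)$. Configurations lie on the sphere $|\sigma|=1$, which carries its uniform probability measure. The Hamiltonian is $H=\sum_{p\ge2}H_p$, where the $H_p$ are independent centered Gaussian homogeneous polynomials and

$$\mathbb E\,H_p(x)H_p(y)=Na_p\,(x,y)^p,\qquad f(t)=\sum_{p\ge2}a_pt^p .$$

We assume throughout that $f(2)<\infty$ and that $a_p>0$ for some $p\ge3$. The Gibbs measure is $G_\beta\propto e^{\beta H}$ with $\beta=1/T$, so the energy is $-H$. We put

$$\xi=\beta^2f,\qquad F(\beta)=\lim_N N^{-1}\mathbb E\log Z_\beta .$$

With probability exponentially close to one, the first three derivatives of $H/N$, taken with respect to the norm $|\cdot|$, are bounded on the unit ball by a constant (see [BSZ]). Together with Gaussian concentration, this lets us pass from a finite grid of overlaps or radii to a continuum. We do so without further comment.

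### 2.1 Statics

For $0\le u<1$ and a probability measure $\mu$ with compact support in $[u^2,1)$, define

$$\chi(t)=\int_t^1\mu([0,s])\,ds,\qquad 
\mathcal C_u(\mu)=-\int\xi\,d\mu+\int_{u^2}^1\Big(\frac1{\chi(t)}-\frac1{1-t}\Big)dt+\log(1-u^2).$$

The function $\chi$ is concave, and $\chi(t)\le 1-t$.

Fix $\sigma$. On the slice $(\sigma,\tau)=u$, the field $\beta H$ is a spherical model with mixture $\xi(u^2+(1-u^2)t)$. The Crisanti–Sommers formula [CS], proved in [T, C], therefore gives

$$\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\mathbb E\log\int_{|(\sigma,\tau)-u|\le\delta}e^{\beta H(\tau)}d\tau=\frac12\xi(1)+\frac12\min_\mu\mathcal C_u(\mu).\tag{1}$$

The minimizer $\mu_u$ is unique. By [T, Proposition 2.1], a measure is the minimizer if and only if it is carried by the maximizers on $[u^2,1)$ of

$$t\mapsto\xi(t)-\int_{u^2}^t\frac{t-s}{\chi(s)^2}\,ds.\tag{2}$$

We call $u$ *replica symmetric* if $\mu_u$ is a single atom.

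We also use one consequence of the zero temperature formula [ChS]. For $r^2<q\le 1$,

$$\lim_N\frac1N\mathbb E\max\{\beta H(x):|x|^2=q,\ (x,\sigma)=r\}\le\sqrt{(q-r^2)\,\xi'(q)},\tag{3}$$

with equality if $(q-r^2)\xi''(q)\le\xi'(q)$.

### 2.2 Complexity

Let

$$\Sigma(t)=-\tfrac12\big[\xi(t)+t+\log(1-t)\big].$$

At a stable solution of $\Sigma'(t)=0$, this is the physicists' expression for the complexity of equilibrium TAP states with self-overlap $t$; see [M].

By (1) and (2), $F(\beta)=\xi(1)/2$ exactly when $\Sigma\ge0$ on $[0,1)$. This defines the range $T\ge T_S$. The dynamical temperature is given by

$$T_D^2=\sup_{0<t<1}\frac{f'(t)(1-t)}{t}.$$

The *one-step class* of [FP] consists of the mixtures for which $f'''/(f'')^{3/2}$ is decreasing. Equivalently, $(f'')^{-1/2}$ is convex.

## 3. The Method

From now on $T'\ge T_S$ and $\beta'=1/T'$. Define $V$ on $[0,1)$ by

$$\beta V(u)=F(\beta)-\tfrac12\xi(1)-\beta\beta'f(u)-\tfrac12\,\mathcal C_u(\mu_u),\tag{4}$$

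and set $V(1)=\infty$. Part (a) of the next statement is known [EMS, DS]. We recall the argument because we use it again.

**Proposition 1.** *Let $\sigma$ be drawn from $G_{\beta'}$.*

*(a) For every interval $J\subset(0,1]$ of positive length,*
$$N^{-1}\log G_\beta\{\tau:(\sigma,\tau)\in J\}\to-\beta\inf_JV\quad\text{in probability.}$$

*(b) Let $T=T'$ and $e_p(u)=\beta a_p\big(1+u^p-\int t^p\,d\mu_u\big)$. Then $H_p(\sigma)/N\to\beta a_p$ in probability. For each $p$, $u\in(0,1)$ and $\epsilon>0$, there is $\delta>0$ such that, with probability tending to one,*
$$G_\beta\{\tau:|(\sigma,\tau)-u|\le\delta,\ |H_p(\tau)/N-e_p(u)|\ge\epsilon\}\le e^{-N(\beta V(u)+\delta)}.$$

*Proof.* In the *planted law*, $\sigma$ is uniform and $H(x)=\tilde H(x)+N\beta'f((x,\sigma))$, where $\tilde H$ is an independent copy of the original field. The true law of $(H,\sigma)$ has density $\mathbb EZ_{\beta'}/Z_{\beta'}$ with respect to the planted law. Since $T'\ge T_S$, this density is $e^{o(N)}$ with true probability tending to one. Hence an event of exponentially small planted probability has true probability tending to zero.

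Under the planted law, (1) and Gaussian concentration give (a) up to exponentially small probability.

For (b), give $\tau$ the Hamiltonian $H+zH_p$ and keep $\mu_u$ as a trial measure in (1). The exponential rate of the partition function of the slice grows by at most $\beta ze_p(u)+O(z^2)$. Chernoff's bound, with small $z$ of either sign, gives the estimate. Finally, under the planted law $H_p(\sigma)/N$ is Gaussian with mean $\beta a_p$ and variance $a_p/N$. ∎

We use the following notation for $u\in(0,1)$. The function $\chi$ is the one associated with $\mu_u$, and

$$q=\min\operatorname{supp}\mu_u,\qquad c=\chi(q),\qquad \theta=u^2/q .$$

In the replica symmetric case, $u$ and $q$ are the $\tilde p$ and $r$ of [FP]. We have $c\le1-q$, with equality exactly when $\mu_u=\delta_q$.

The function (2) has derivative $\xi'(u^2)>0$ at $u^2$. Hence $q$ is an interior maximizer, $\theta<1$, and

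$$c^2\xi'(q)=q-u^2=q(1-\theta),\qquad c^2\xi''(q)\le1.\tag{5}$$

The optimality condition becomes

$$\psi(t):=\xi(t)-\xi(q)-\xi'(q)(t-q)-\int_q^t\frac{t-s}{\chi(s)^2}\,ds\le0,\qquad \psi=0\ \text{ on }\operatorname{supp}\mu_u.\tag{6}$$

**Proposition 2.** *The potential is continuously differentiable on $(0,1)$, and*

$$\beta V'(u)=\frac uc-\beta\beta'f'(u)=\frac uc\,(1-\varrho),\qquad 0<\varrho^2\le\beta'^2f'(\theta)\frac{1-\theta}{\theta}.\tag{7}$$

*The last inequality is an equality for pure models. In particular, if $T'>T_D$ then $V$ is strictly increasing, for every $T$.*

*Proof.* At a point $t$ of the support, $\int_{u^2}^t\chi^{-2}=\xi'(t)\le\xi'(1)$. Since $\chi(s)\le1-s$, the support stays away from $1$, locally uniformly in $u$. By (5) it also stays away from $u^2$.

Compactness and uniqueness now show that $\mu_u$ is continuous in $u$. Moreover, $\mu_u$ is admissible for nearby values of $u$. We may therefore differentiate (4) at fixed $\mu$, and $\partial_u\mathcal C_u=-2u/c$.

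By (5),
$$\varrho^2=\beta'^2\,\frac{f'(u)^2}{f'(q)}\,\frac{1-\theta}{\theta}.$$
As $u^2=q\theta$, the Cauchy–Schwarz inequality gives $f'(u)^2\le f'(q)f'(\theta)$, with equality for a monomial. ∎

## 4. The minima of the potential

### 4.1 Equal temperatures

Let $T=T'\ge T_S$. Then $\beta V(u)=-\xi(u)-\frac12\min\mathcal C_u$, and $u$ is stationary exactly when

$$c\,\xi'(u)=u.\tag{8}$$

The trial measure $\delta_u$ gives

$$\beta V(u)\ge\Sigma(u),\qquad\text{with equality if and only if }\mu_u=\delta_u.\tag{9}$$

Bounds of this type are used by Huang and Sellke [HS1].

**Theorem 1.** *Let $T=T'\ge T_S$, and let $u\in(0,1)$ be a stationary point of $V$. Then $q\le u$, and the following are equivalent:*

1. *$V(t)\ge V(u)$ for all $t>u$;*
2. *$u$ is replica symmetric;*
3. *$\Sigma'(u)=0$, and $\Sigma(t)\ge\Sigma(u)$ for all $t>u$.*

*Conversely, every $u\in(0,1)$ that satisfies condition 3 is stationary, with $\mu_u=\delta_u$ and $V(u)=T\Sigma(u)$.*

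The secondary minimum of [FP] has $q>u$, so it occurs for no mixture.

The main step is a lower bound on $V$ at stationary points with $q<u$. It compares $V(u)$ with the complexity at the larger overlap $\theta=u^2/q$.

**Proposition 3.** *If $u$ is stationary and $q<u$, then $\Sigma'(\theta)\le0$ and $\beta V(u)>\Sigma(\theta)$.*

We reduce this to the following inequality, which is proved in Section 4.2.

**Lemma 4.** *Let $0<q<\theta$ and $\rho(t)=Ct^{-m}$ with $C,m>0$. Let $\ell$ be the affine function determined by*
$$\ell(\theta)=\rho(\theta),\qquad\int_q^\theta\frac{\ell-\rho}{\rho^2}\,dt=0 .$$
*If $\chi$ is positive and concave on $[q,\theta]$, with $\chi(q)=\rho(q)$ and $\chi(\theta)\le\rho(\theta)$, then*
$$\int_q^\theta\Big(\frac2\chi-\frac{\ell}{\chi^2}-\frac1\rho\Big)dt<0 .$$

*Proof of Proposition 3.* At a stationary point $\varrho=1$. So (7) gives $\xi'(\theta)\ge\theta/(1-\theta)$, which is $\Sigma'(\theta)\le0$. Put $v(t)=1-t$ and $\Delta=2\Sigma(\theta)-2\beta V(u)$. We must show that $\Delta<0$.

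*The value of the potential.* We have $\int\psi\,d\mu_u=0$ and $\int(t-s)_+\,d\mu_u(t)=v(s)-\chi(s)$. Therefore
$$\int\xi\,d\mu_u=\xi(q)+(v(q)-c)\,\xi'(q)+\int_q^1\frac{v-\chi}{\chi^2}.$$
Inserting this in $\mathcal C_u$ and using (5), we obtain

$$-2\beta V(u)=2\xi(u)-\xi(q)+(2c-v(q))\,\xi'(q)+\log v(q)-\int_q^1\frac{(v-\chi)^2}{v\chi^2}.\tag{10}$$

Discarding the part of the integral beyond $\theta$ gives

$$\Delta\le-\big[\xi(\theta)-2\xi(u)+\xi(q)\big]+(2c-v(q))\,\xi'(q)-\theta+\int_q^\theta\Big(\frac2\chi-\frac v{\chi^2}\Big).\tag{11}$$

*Comparison with a power law.* Let $\zeta(t)=At^{2m+2}$, where the real parameters $A,m$ are chosen so that $\zeta'=\xi'$ at $q$ and at $u$. Since $\xi'(t)/t$ is strictly increasing, $m>0$. We claim that

$$\xi(\theta)-2\xi(u)+\xi(q)\ge\zeta(\theta)-2\zeta(u)+\zeta(q),\qquad \xi(\theta)-\xi(q)\ge\zeta(\theta)-\zeta(q).\tag{12}$$

The function $\log\xi'$ is convex in $\log t$. Hence $\xi'\le\zeta'$ on $[q,u]$ and $\xi'\ge\zeta'$ on $[u,\theta]$. This proves the first inequality.

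For the second, draw $p$ with weights proportional to $pa_pq^p$ and set $X=(u/q)^p\ge 1$. Then
$$u\xi'(u)=q\xi'(q)\,\mathbb EX,\qquad \xi(\theta)-\xi(q)=q\xi'(q)\log(u/q)\,\mathbb E\,h(X),\qquad h(X)=\int_0^2X^sds .$$
The same identities hold for $\zeta$, with $X$ replaced by the constant $\mathbb EX$. The function $h$ is convex on $[1,\infty)$, because
$$X^2h''(X)=\int_0^2s(s-1)X^sds\ge X\int_0^2s(s-1)\,ds>0 .$$
Jensen's inequality completes the proof of (12).

*Reduction to Lemma 4.* By (5) and (8),
$$\zeta'(\theta)=\xi'(u)^2/\xi'(q)=\theta/(1-\theta).$$
Define
$$\rho(t)=\sqrt{t(1-\theta)/\zeta'(t)}=(1-\theta)(t/\theta)^{-m}.$$
Then $\rho(q)=c$ and $\rho(\theta)=v(\theta)$. We have the identity

$$-\big[\zeta(\theta)-2\zeta(\sqrt{q\theta})+\zeta(q)\big]+(2\rho(q)-v(q))\,\zeta'(q)-\theta=\int_q^\theta\Big((v-\rho)\zeta''-\frac1\rho\Big).\tag{13}$$

To check it, fix $\zeta$ and $\theta$ and vary $q$. Both sides vanish at $q=\theta$. Their derivatives agree, because $\zeta'(\sqrt{q\theta})=\sqrt{q\theta}/\rho(q)$ and $2(\rho\zeta')'=(1-\theta)/\rho+\rho\zeta''$.

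Combining (11), the first inequality of (12), and (13), we get

$$\Delta\le\int_q^\theta\Big(v\,(\zeta''-\chi^{-2})-\rho\zeta''+\frac2\chi-\frac1\rho\Big).\tag{14}$$

The second inequality of (12), together with (6), gives

$$\int_q^\theta(\theta-t)(\zeta''-\chi^{-2})\,dt\le\psi(\theta)\le0.\tag{15}$$

The convex function $\rho$ is at most $v$ at both ends of $[q,\theta]$, and hence throughout. So the function $\ell$ of Lemma 4 satisfies $v-\ell=\nu(\theta-t)$ with $\nu\ge0$. By (15), we may replace $v$ by $\ell$ in (14). Since $\zeta''$ is a constant multiple of $\rho^{-2}$, we have $\int_q^\theta(\ell-\rho)\zeta''=0$. What remains is the integral in Lemma 4, so $\Delta<0$. ∎

*Proof of Theorem 1.* We first show that condition 3 is equivalent to $\mu_u=\delta_u$. For $\mu=\delta_u$, the function (2) equals $-2\Sigma$ plus a constant on $[u,1)$. So condition 3 is necessary. It is also sufficient, because on $[u^2,u]$ the second derivative of (2) is
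$$\xi''(t)-(1-u)^{-2}\le-2\Sigma''(u)\le0 .$$
When condition 3 holds, $c=1-u$ and (8) is satisfied. Condition 2 is then immediate, and condition 1 follows from (9).

Now let $u$ be stationary, and suppose that $q\ge u$. By (5), (8) and the convexity of $\xi'$,
$$q-u\ \ge\ c^2\big(\xi'(q)-\xi'(u)\big)\ =\ q-u^2-uc\ \ge\ (1+u)(q-u).$$
This forces $q=u$ and $c=1-q$, that is, $\mu_u=\delta_u$. It remains to show that conditions 1 and 2 both fail when $q<u$.

Let $u'$ minimize $\Sigma$ over $[\theta,1)$. Since $\Sigma'(\theta)\le0$, the point $u'$ satisfies condition 3. By Proposition 3,
$$\beta V(u')=\Sigma(u')\le\Sigma(\theta)<\beta V(u).$$
As $u'\ge\theta>u$, condition 1 fails.

Finally, suppose that $\mu_u=\delta_q$ with $q<u$, and write $\phi=-2\Sigma$. Equations (10) and (6) read
$$-2\beta V(u)=\phi(q)+2(\xi(u)-\xi(q))+(1-q)\phi'(q),\qquad \phi(\theta)\le\phi(q)+(\theta-q)\phi'(q).$$
Equation (5) gives $(1-\theta)\phi'(q)=-(\theta-q)\xi'(q)$. Hence
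$$\Delta\ge2(\xi(u)-\xi(q))-(\theta-q)\,\xi'(q)\ge0,$$
where the last step uses $\xi'(t)\ge t\,\xi'(q)/q$ for $t\ge q$. This contradicts Proposition 3, so condition 2 fails. ∎

### 4.2 Proof of Lemma 4

The function $\ell-\rho$ is strictly concave, vanishes at $\theta$, and has weighted mean zero. So it is negative at $q$ and positive just to the left of $\theta$. In particular, $\ell$ is strictly decreasing.

Let $\langle\cdot\rangle$ denote the average over $[q,\theta]$ with weight $dt/\ell$. This is the uniform average in the variable $s=\log\ell$. Put
$$X=\ell/\rho-1,\qquad Y=\ell/\chi-1,\qquad X(q)=Y(q)=-d,\qquad 0<d<1 .$$
The definition of $\ell$ says that $\langle X^2\rangle=-\langle X\rangle$. Call this number $\varepsilon^2$. The integrand of the lemma is $-(Y^2+X)/\ell$, so we must prove that

$$\langle Y^2\rangle>\varepsilon^2 .$$

Define
$$w(x)=\frac{\varepsilon^2-x^2}{1+x},\qquad W(a,b)=\int_a^bw(x)\,dx .$$

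**Step 1: the law of $X$.** Write $t=\alpha(1-\alpha'e^s)$ with $\alpha,\alpha'>0$. Then
$$g(s):=\log(1+X)=\text{const}+s-m\sum_{j\ge1}\frac{\alpha'^je^{js}}j .$$
Thus $g''<0$ and $g'''<0$. As $s$ increases, $g$ rises from $0$ to a maximum and then falls to $\log(1-d)$. In particular $\varepsilon^2\le d<1$.

At a given height, $|g'|$ is smaller on the rising branch than on the falling one. Indeed, $g'^2/2$ is the integral of $|g''|\,dg$ from that height to the top, and $|g''|$ increases with $s$.

It follows that $X$ has a density $n(x)/(1+x)$ on an interval $(-d,x_+)$, where $n$ is nondecreasing on $(-d,0)$ and $n\ge2n(0-)$ on $(0,x_+)$. The relation $\langle X(1+X)\rangle=0$ becomes
$$M:=\int_{-d}^0|x|\,n=\int_0^{x_+}x\,n,\qquad\text{and}\qquad M\le n(0-)\,d^2/2 .$$

Let $b=d/\sqrt2$ and
$$n_*=\frac{2M}{d^2}\big(\mathbf 1_{(-d,0)}+2\cdot\mathbf 1_{(0,b)}\big).$$
On each side of the origin, three things hold:

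* $n-n_*$ is nonnegative near the origin and nonpositive further away;
* $\int|x|(n-n_*)=0$;
* $w(x)/|x|$ decreases with $|x|$.

The last point is clear for $x>0$. For $x=-y<0$ it follows from $w(x)/|x|=\varepsilon^2/y+1-(1-\varepsilon^2)/(1-y)$.

Consequently $\int wn_*\le\int wn=\langle\varepsilon^2-X^2\rangle=0$. That is,

$$W(-d,0)+2W(0,b)\le0.\tag{16}$$

**Step 2: $W(-d,\varepsilon)<0$.** By (16), $\varepsilon<d$. If $d\ge2\varepsilon$, the monotonicity of $1/(1+x)$ gives
$$W(-d,\varepsilon)<\frac1{1-\varepsilon}\int_{-d}^{\varepsilon}(\varepsilon^2-x^2)\,dx\le0 .$$

If $d<2\varepsilon$, then $z=b/\varepsilon$ lies in $(1/\sqrt2,\sqrt2)$. On $(0,\infty)$, the function
$$(\varepsilon^2-x^2)\big(2\cdot\mathbf 1_{x<b}-\mathbf 1_{x<\varepsilon}\big)$$
is first positive and then nonpositive. Its integral is $\frac23\varepsilon^3(3z-z^3-1)>0$. Its integral against the decreasing weight $1/(1+x)$ is therefore positive too. This says that $W(0,\varepsilon)<2W(0,b)$, and (16) gives the claim.

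**Step 3: the law of $Y$.** We have $\chi(q)>\ell(q)$ and $\chi(\theta)\le\ell(\theta)$, so $\chi(t_0)=\ell(t_0)$ for some $t_0\in(q,\theta]$. Let $\tilde\chi$ be the affine function that agrees with $\chi$ at $q$ and $t_0$. By concavity, $\tilde\chi$ lies between $\chi$ and $\ell$ on all of $[q,\theta]$.

We can write $\tilde\chi/\ell=A_1-A_2e^{-s}$ with $A_2>0$, so $\log(\ell/\tilde\chi)$ is convex in $s$. Let $k(s)$ be the affine function of $s$ that agrees with it at $q$ and $t_0$. Then $k$ lies between $0$ and $\log(\ell/\tilde\chi)$ everywhere.

Thus $\tilde Y=e^k-1$ satisfies $|\tilde Y|\le|Y|$. Its density is proportional to $1/(1+x)$ on an interval $(-d,y_+)$ with $y_+\ge0$. So $\langle\varepsilon^2-\tilde Y^2\rangle$ is a positive multiple of
$$W(-d,y_+)\le W(-d,\varepsilon)<0 .$$
Hence $\langle Y^2\rangle\ge\langle\tilde Y^2\rangle>\varepsilon^2$. ∎

### 4.3 The $p$-spin model at two temperatures

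Let $f(t)=t^p/2$ with $p\ge3$, and put $P(t)=\xi''(t)(1-t)^2$. This function increases up to $t_*=(p-2)/p$ and then decreases.

For $T'\le T_D$, let $q'$ be the largest solution of $\beta'^2f'(q')=q'/(1-q')$, and put $\alpha=(p-1)(1-q')$. Then $\alpha\le1$, with equality only at $T'=T_D$.

**Theorem 2.** *Let $f(t)=t^p/2$, $p\ge 3$, $T>0$ and $T'\ge T_S$. If $T'<T_D$ and $P(t_*)>\alpha$, then $V$ has exactly one local minimum in $(0,1)$. It is replica symmetric and lies at $u=\sqrt{q_+q'}$, where $q_+$ is the larger solution in $(0,1)$ of $P=\alpha$. In all other cases $V$ is strictly increasing.*

*Proof.* By Proposition 2 we may assume $T'\le T_D$. Let $A(u)=c^2\xi''(q)$. By (5),
$$A(u)=(p-1)(1-\theta)\le\min\{1,P(q)\}.$$
Thus $\theta\ge(p-2)/(p-1)$. In this range $\varrho^2\propto\theta^{p-2}(1-\theta)$ is strictly decreasing. Hence $V'(u)$ has the sign of $\alpha-A(u)$, and every stationary point has $u=\sqrt{qq'}$.

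We claim that there are at most three stationary points. The sign of $\psi''$ is that of the strictly concave function $\chi-(\xi'')^{-1/2}$. At a zero of $\psi$ we have $\psi''\le0$, while $\psi''$ is positive somewhere between any two zeros. So $\mu_u$ has at most two atoms. With one atom, stationarity means $P(q)=\alpha$, which has at most two solutions.

Suppose that $u$ is stationary and that $\mu_u$ has atoms $q<q_1$. On $[q,q_1]$ write $\chi(qs)=c\,(1-z(s-1))$. Up to a positive factor, $\psi(qs)$ is the function $\Psi_z$ defined on $[1,1+1/z)$ by
$$\Psi_z''(s)=s^{p-2}-\alpha^{-1}(1-z(s-1))^{-2},\qquad\Psi_z(1)=\Psi_z'(1)=0 .$$
The signs of $\Psi_z''$ are $-,+,-$, and $s_1=q_1/q$ is a double zero of $\Psi_z$. Hence $\Psi_z\le0$ on its whole domain, and $s_1$ is its only zero other than $1$.

For $s>1$, $\Psi_z(s)$ is strictly decreasing in $z$. So at most one value of $z$ has these properties. Therefore $\alpha$ determines $z$, $s_1$, and
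$$P(q_1)=\alpha\,s_1^{p-2}(1-z(s_1-1))^2 .$$

On $[q,q_1]$ the function $\xi''\chi^2$ is log-concave. It is at most $1$ at the ends and exceeds $1$ somewhere inside, so its left derivative at $q_1$ is negative. Since $|\chi'|\le1$, also $P'(q_1)<0$. Thus $q_1>t_*$ is determined, and with it $q$ and $u$. This proves the claim.

If $\alpha=1$ or $P(t_*)\le\alpha$, then $V'\ge0$ with finitely many zeros, so $V$ is strictly increasing.

Otherwise, take $q$ near $q_+$ and set $u^2=q\,(1-P(q)/(p-1))$. The measure $\delta_q$ satisfies (5) and makes (2) concave, so it equals $\mu_u$. As $q$ increases, $u$ increases and $A(u)=P(q)$ decreases through $\alpha$. This gives a strict local minimum.

Finally, $V'>0$ near $0$, by (7) and $c\le1$. Two local minima would therefore require four stationary points. ∎

### 4.4 One-step models with many minima

If $(f'')^{-1/2}$ is strictly convex, then $\Sigma''$ changes sign at most twice. As $\Sigma'(0)=0$, the function $\Sigma$ then has at most one local minimum in $(0,1)$. One might expect the same of $V$, but this is false.

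**Theorem 3.** *For every $k$ there is a polynomial mixture $f$, with $f'''/(f'')^{3/2}$ strictly decreasing and $T_S\le1<T_D$, that has the following property at $T=T'=1$. The potential has exactly one replica symmetric local minimum in $(0,1)$, and at least $k$ other local minima, separated by barriers. At each of these $k$ minima, the energy per spin of the constrained system is strictly above its equilibrium value.*

We use a mixture with many scales. Such models behave like generalized random energy models, as in the landscapes of Fyodorov and Bouchaud [FB].

*Proof.* Let $B$ be smooth and positive on $[0,1]$, with $B'>0$. Put $\mathcal B(s)=\int_0^sB$, and assume that $\mathcal B(1)<1<B(1)$. For large $L$, define $f=\xi$ by $\xi(0)=0$ and
$$\xi'(t)=\sum_{1\le n\le e^L}b_nt^n,\qquad b_n=B(L^{-1}\log n).$$

**The model is in the one-step class.** For large $L$ the sequence $b_n$ is log-concave, because
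$$\frac{d^2}{dn^2}\log B(L^{-1}\log n)=\frac1{n^2}\Big(\frac{(\log B)''}{L^2}-\frac{(\log B)'}L\Big)<0 .$$
Fix $t\in(0,1]$. Compare the law $\pi_j\propto(j+1)b_{j+1}t^j$, $j\ge0$, with the negative binomial law $\bar\pi_j\propto(j+1)\bar t^{\,j}$ that has the same mean. Their ratio is log-concave, so $\pi-\bar\pi$ has the sign pattern $-,+,-$. Consequently
$$\mathbb E_\pi\,j(j-1)<\mathbb E_{\bar\pi}\,j(j-1)=\tfrac32(\mathbb E_\pi j)^2 .$$
This is $2\xi''\xi''''<3(\xi''')^2$, which is the required monotonicity.

**The temperature is in the intermediate range.** Set $t=1-e^{-Ls}$. Both $(1-t)\xi'(t)$ and $(1-t)^2\xi''(t)$ are bounded by $B(1)$. Both converge to $B(s)$ as $L\to\infty$, locally uniformly for $s\in(0,1)$. Also $\xi(1)-\xi(1-e^{-L})\le B(1)$. Hence, uniformly in $s\ge0$,
$$\xi(t)/L\to\mathcal B(s\wedge1),\qquad 2\Sigma(t)/L\to s-\mathcal B(s\wedge1)\ge s\,(1-\mathcal B(1)).$$

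Choose $s_0>0$ with $B(2s_0)<1$. For large $L$, the last display gives $\Sigma>0$ when $s\ge s_0$. When $s\le s_0$,
$$(1-t)\xi'(t)/t\le B(2s_0)+B(1)\,t^{\,e^{2Ls_0}-1}<1,$$
so $\Sigma'\ge0$ there. Thus $T_S\le1$.

Since $B(1)>1$, the derivative $\Sigma'$ is negative somewhere. So $T_D>1$, and $\Sigma$ has exactly one local minimum in $(0,1)$. By Theorem 1 and (9), this is the only replica symmetric minimum of $V$.

**The limit of the potential.** Fix $s\in(0,1)$ with $B(s)>1$, and put
$$u=1-e^{-Ls},\qquad t_1=1-e^{-L},\qquad y=1-s,\qquad D(y)=\int_{1-y}^1B>y .$$
We claim that

$$\frac{V(u)}L\to\frac{1-\mathcal B(1)}2+D(y)-\sqrt{yD(y)} .\tag{17}$$

This is equivalent to $L^{-1}\min\mathcal C_u\to-\mathcal B(1)-1+2\sqrt{yD}$.

For the upper bound, take $\mu=x\delta_u+(1-x)\delta_{t_1}$ with $x\in(0,1)$. Direct integration gives
$$L^{-1}\mathcal C_u(\mu)\to-\mathcal B(1)-1+xD+y/x,$$
and we choose $x=\sqrt{y/D}$.

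For the lower bound, let $\mu$ be arbitrary and put $\bar x(t)=\chi(t)/(1-t)$. This function is nondecreasing and at most $1$. Since $\xi(1)-\int\xi\,d\mu=\int_0^1\xi''\chi$, we have
$$\mathcal C_u(\mu)\ge-\xi(1)+\log(1-u^2)+\int_u^{t_1}\Big((1-t)^2\xi''\,\bar x+\frac1{\bar x}-1\Big)\frac{dt}{1-t}.$$
In the logarithmic variable, and uniformly in $\mu$, this becomes
$$L^{-1}\mathcal C_u(\mu)\ge-\mathcal B(1)-1+\int_s^1\Big(B\bar x+\frac1{\bar x}\Big)-o(1).$$
Let $x$ be the average of $\bar x$ over $[s,1]$. Both $B$ and $\bar x$ are nondecreasing. By the inequalities of Chebyshev and Jensen, the last integral is at least $xD+y/x\ge2\sqrt{yD}$. This proves (17).

**The choice of $B$.** Choosing $B$ amounts to choosing a smooth function $D$ on $[0,1]$ with
$$D(0)=0,\qquad D'>0>D'',\qquad D(1)<1<D'(0).$$
The equation $D-\sqrt{yD}=1/10$ is solved by $y=(D-1/10)^2/D$. For $D\in[1/5,2/5]$ it defines a function $D_0$ on $J=[1/20,9/40]$, with $D_0''<0$ and slope decreasing from $4/3$ to $16/15$.

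The chord from $(0,0)$ to the left end of this graph has slope $4$. The chord from its right end to $(1,9/10)$ has slope $20/31$. So $D_0$ extends to an admissible function on $[0,1]$.

Add to $D_0$ a smooth perturbation that is supported in $J$, is small in $C^2$, and changes sign at least $2k+2$ times. The result is still admissible, and $B=D'>1$ on $J$. Since $D-\sqrt{yD}$ is strictly increasing in $D$ here, the limit (17) oscillates about a constant with the sign of the perturbation.

For large $L$ we therefore find $u_0<u_1<\dots<u_{2k}$ such that
$$V(u_{2i-1})<\min\{V(u_{2i-2}),V(u_{2i})\},\qquad 1\le i\le k .$$
Each interval $(u_{2i-2},u_{2i})$ contains a local minimum $u$.

At such a point $(1-u)\xi'(u)>1$, so by Theorem 1 it is not replica symmetric. By (8), $\int t\,d\mu_u=1-c>u$. Jensen's inequality gives $\int f\,d\mu_u>f(u)$. By Proposition 1(b), the energy per spin exceeds its equilibrium value by $\int f\,d\mu_u-f(u)>0$. ∎

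## 5. States

Let $T=T'\ge T_S$ and $G=G_\beta$. We say that $u$ *describes equilibrium states* if there is a sequence $\epsilon_N\to0$ such that, with probability tending to one, there are disjoint sets $A_i$ with $G(\bigcup_iA_i)\ge1-\epsilon_N$ and, for every $i$,

$$\Big|\frac1N\log G(A_i)+\beta V(u)\Big|\le\epsilon_N,\qquad G^{\otimes2}\big(|(\sigma,\tau)-u|>\epsilon_N\ \big|\ A_i\times A_i\big)\le\epsilon_N .$$

There are then $e^{N\beta V(u)+o(N)}$ sets. This is the interpretation that [FP] give to the primary minimum.

**Theorem 4.** *Let $T=T'\ge T_S$, and let $u\in(0,1)$ be a local minimum of $V$.*

*(a) If $V(t)>V(u)$ for all $t>u$, then $u$ describes equilibrium states, and $\beta V(u)=\Sigma(u)$.*

*(b) If $V(t)<V(u)$ for some $t>u$, then $e_p(u)\ne\beta a_p$ for some $p$, and $u$ does not describe equilibrium states.*

*Proof of (b).* By (9), $V(t)\to\infty$ as $t\to1$. So $V$ has a second local minimum to the right of $u$, and by Theorem 2 the model is not pure.

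By Theorem 1, $\mu_u$ is not an atom. Hence $(\int t^pd\mu_u)^{1/p}$ is strictly increasing in $p$, and it equals $u$ for at most one $p$. This gives a $p$ with $e_p(u)\ne\beta a_p$.

Suppose that the sets $A_i$ existed. Most of the Gibbs measure has $H_p/N$ close to $\beta a_p$. So, for most $\sigma$, at least half of the mass of the set containing $\sigma$ would have overlap close to $u$ with $\sigma$ and $H_p/N$ close to $\beta a_p$. This mass is $e^{-N\beta V(u)+o(N)}$, which contradicts Proposition 1(b). ∎

*Proof of (a).* By Theorem 1, $\mu_u=\delta_u$ and $\beta V(u)=\Sigma(u)$. We also have
$$c=1-u,\qquad \xi'(u)=u/c,\qquad c^2\xi''(u)\le1 .$$
Put
$$K=\beta H,\qquad E=\xi(u)+u,\qquad \lambda=1/c+c\,\xi''(u).$$
Let $\mathcal M_\epsilon$ be the set of approximate TAP solutions, that is, the points $m$ with
$$\big||m|^2-u\big|\le\epsilon,\qquad|K(m)/N-E|\le\epsilon,\qquad|\nabla K(m)-\lambda m|\le\epsilon .$$

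**Step 1: a typical configuration has a center.** Under the planted law, (3) shows that $K(x)/N$ is at most
$$U(x)=\xi((x,\sigma))+\sqrt{\big(|x|^2-(x,\sigma)^2\big)\,\xi'(|x|^2)}$$
on the unit ball. This holds up to an arbitrarily small error, outside an event of exponentially small probability.

On the slice $|x|^2=(x,\sigma)=u$ the bound is asymptotically attained, since $uc\,\xi''(u)\le\xi'(u)$. On that slice, $U=E$ and $N\nabla U(x)=\lambda x$.

Let $m(\sigma)$ maximize $K$ on the slice. It nearly maximizes $K-NU$, whose second derivatives are bounded nearby. So the gradient of $K-NU$ is small at $m(\sigma)$. We transfer this to the true law as in Proposition 1. For each $\epsilon>0$, with probability tending to one,
$$m(\sigma)\in\mathcal M_\epsilon,\qquad(m(\sigma),\sigma)=u .$$

**Step 2: there are few centers.** We show that for every $\eta>0$ there is $\epsilon>0$ such that, with probability tending to one, $\mathcal M_\epsilon$ is covered by $e^{N(\Sigma(u)+\eta)}$ balls of radius $\eta$. Counting approximate critical points in this way is in the spirit of [HS2].

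Take $\kappa$ small, then $r$ much smaller than both $\kappa^3$ and $\kappa\eta$, and put $\epsilon=\kappa r/2$. Let $\mathbb B$ be the ball of radius $r$ about the origin, and let
$$\mathcal O=\{x\in\mathcal M_\kappa:\ |\nabla K(x)-\lambda x|\le(1+\kappa)r\}.$$

For fixed $x$, the tangential gradient has independent coordinates of variance $\xi'(|x|^2)$. It is independent of
$$Y=K(x)+\frac cu\sum_ix_i\,\partial_iK(x).$$
For $|x|^2=u$, a covariance calculation gives $\operatorname{Var}Y=N(E+c\lambda)$. On $\mathcal O$ we have $Y/N=E+c\lambda+O(\kappa)$. Bound the density of the tangential gradient by its maximum, and use the Gaussian tail bound for $Y$. This gives

$$\frac1N\log\frac{\mathbb E\operatorname{Vol}\mathcal O}{\operatorname{Vol}\mathbb B}\le\frac12\Big(1+\log\frac u{\xi'(u)}-E-c\lambda\Big)+O(\kappa)+o(1)=\Sigma(u)-\Lambda+O(\kappa)+o(1),\tag{18}$$

where $\Lambda=-\log c+c^2\xi''(u)/2$. Since $c^2\xi''(u)\le1$, the number $\Lambda$ is the integral of $\log|\lambda-\cdot|$ against the semicircle law of variance $\xi''(u)$.

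For $m\in\mathcal M_\epsilon$, let $Q_m$ be obtained from $\nabla^2K(m)-\lambda$ by replacing each eigenvalue $y$ with $\max(|y|,\kappa)$. By Taylor's formula, the ellipsoid $m+Q_m^{-1}\mathbb B$ lies in $\mathcal O$. It also lies within distance $r/\kappa$ of $m$.

Up to a matrix of rank two, $\nabla^2K(m)$ is a GOE matrix. Its Lipschitz spectral averages deviate by a fixed amount with probability exponentially small in $N^2$ [GZ]. A union bound over a net therefore gives, uniformly in $m\in\mathcal M_\epsilon$,
$$N^{-1}\log\det Q_m\le\Lambda+\eta/2,$$
provided that $\kappa$ is small enough.

Take a maximal subset of $\mathcal M_\epsilon$ whose points are more than $2r/\kappa$ apart. Their ellipsoids are disjoint, so (18) and Markov's inequality bound their number as required.

**Step 3: the partition.** Fix a small $\delta>0$ and put
$$\gamma=\beta\inf_{t\ge u+\delta}V(t)-\Sigma(u)>0,\qquad\omega=\Sigma(u)-\beta\inf_{t\ge u-\sqrt\delta}V(t).$$
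Note that $\omega\to0$ as $\delta\to0$. Take $\eta<\min(\delta,\gamma/4)$, and take $\epsilon$ as in Step 2.

By Step 1 and Proposition 1(a), all $\sigma$ outside a set of vanishing Gibbs mass have a center in $\mathcal M_\epsilon$ and satisfy

$$G\{\tau:(\sigma,\tau)\ge u+\delta\}\le e^{-N(\Sigma(u)+\gamma-\eta)},\qquad G\{\tau:(\sigma,\tau)\ge u-\sqrt\delta\}\le e^{-N(\Sigma(u)-\omega-\eta)}.\tag{19}$$

Group these $\sigma$ according to the first ball of the cover that contains $m(\sigma)$. Discard the groups of mass less than $e^{-N(\Sigma(u)+2\eta)}$. Their total mass is at most $e^{-N\eta}$. Call the remaining groups $A_i$.

Let $m_i$ be the center of the ball of $A_i$, and let $b_i$ be the barycenter of $G(\cdot\mid A_i)$. Then $(b_i,m_i)\ge u-\eta$ and $|m_i|^2\le u+3\eta$. So two independent samples from $A_i$ have mean overlap
$$|b_i|^2\ge u-O(\eta).$$
By the first bound in (19), their overlap exceeds $u+\delta$ with probability at most $e^{-N\eta}$. Markov's inequality then shows that it is below $u-\sqrt\delta$ with probability $O(\sqrt\delta)$.

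In particular, some $\sigma\in A_i$ has overlap at least $u-\sqrt\delta$ with half of the mass of $A_i$. The second bound in (19) gives
$$G(A_i)\le2e^{-N(\Sigma(u)-\omega-\eta)}.$$
Letting $\delta\to0$ slowly with $N$ completes the proof. ∎

## 6. Conclusions

At equal temperatures $T\ge T_S$, and apart from ties, the minima of the potential are of two kinds. Those that lie below everything to their right are replica symmetric and count equilibrium states, as Franz and Parisi proposed. The others break replica symmetry, and the configurations that dominate them are not equilibrium configurations.

Minima of the second kind are absent from the $p$-spin model. In other one-step models there can be any number of them, while the complexity $\Sigma$ has a single minimum in $(0,1)$. The shape of the potential is therefore not universal in that class.

Several questions are not settled here:

* Theorem 4 leaves out the case where $u$ is tied with the lowest minimum to its right, although Theorem 1 covers it.
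* For $T\ne T'$ and $T'\le T_D$, we classify the minima only for pure models.
* We do not treat reference temperatures below $T_S$, or Ising spins.
* We do not address the dynamical conjecture of [FP] that a sudden quench converges to the primary minimum.
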